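# A Short Proof of the Hall–Titterington–Xue Theorems on Median-Based Classifiers

Claude

*Autonomous unpublished manuscript*

The componentwise median classifier assigns an observation to the population whose vector of sample medians is nearer in $L_1$ distance. Hall, Titterington, and Xue (2009) proved two theorems under which its error rate tends to zero as the dimension and both training sample sizes diverge. Both concern populations that differ by a componentwise bounded shift and have mixing components with uniformly identifiable medians. The first assumes uniform integrability and signal in a positive proportion of components. The second permits sparser signal, under further conditions on dependence, sample sizes, and the accuracy of sample medians. We deduce both theorems from one finite-sample bound, obtained by a single use of Markov's inequality. The only additional step is an integrated binomial estimate for sample medians. The proof is self-contained and involves no truncation. It also shows that uniform integrability in the first theorem can be replaced by a uniform polynomial tail bound of any order, which admits Cauchy components.

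KEY WORDS: Componentwise median; Consistency; Heavy tails; High-dimensional data; Markov's inequality; Mixing.

## 1. INTRODUCTION

When data have many heavy-tailed components, a few extreme values can decide the outcome of a classifier built from means. Hall, Titterington, and Xue (2009), henceforth HTX, proposed measuring $L_1$ distance to componentwise medians instead. For a location-shift model with weakly dependent components, they established consistency in two regimes: dense signal (their Theorem 1) and sparser signal under stronger regularity conditions (their Theorem 2).

The two theorems have separate proofs. The first proof combines uniform convergence in probability of the sample medians with a uniform integrability statement, splits the estimation errors over exceptional events, and then introduces and removes a truncation. The second balances several deviation bounds by tuning auxiliary constants. The printed arguments are abbreviated, and the extended derivations are left to an online supplement.

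In this article we give one short argument for both theorems, under the original hypotheses or weaker ones. The idea is to measure every error by its first absolute moment. The classifier can err only if its discriminant deviates from a certain positive number by at least that number, so Markov's inequality bounds the error rate by a ratio of noise to signal. Theorem 2 follows by substituting its hypotheses into the ratio. For Theorem 1 we need one more fact, that the sample medians converge in mean uniformly over components. This comes from integrating the elementary bound on the probability that a majority vote goes wrong.

Several ingredients are borrowed. From HTX we keep the comparison of the discriminant with its version based on population medians, and the estimation of that version's mean and variance. The covariance inequality that we use is classical (Ibragimov 1962), and we derive it in the manner of Hoeffding's covariance identity (see Lehmann 1966). The majority-vote bound is a case of Chernoff's (1952) inequality, familiar from the "median trick" of Jerrum, Valiant, and Vazirani (1986). For a single distribution, the connection between polynomial tails and moments of sample quantiles is also classical (Bickel 1967). Every estimate that we need is proved in the Appendix.

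Later work on high-dimensional consistency has followed the original proofs. Hennig and Viroli (2016) adapted the proof of Theorem 1 to quantile classifiers, retaining uniform integrability. Farcomeni, Geraci, and Viroli (2020) used the strategy of Theorem 2 for directional quantiles. Lai and McLeod (2020) studied a weighted extension, with theory for fixed dimension. We know of no earlier proof that treats the two theorems together.

## 2. DEFINITIONS

### 2.1 The Classifier and the Model

Let $U_1,U_2,\ldots$ be random variables, each with unique median 0, and let $\nu_{Xk}$ and $\nu_{Yk}$, for $k\ge1$, be constants. In dimension $p$, the populations $\Pi_X$ and $\Pi_Y$ are the distributions of $(\nu_{Xk}+U_k)_{k\le p}$ and $(\nu_{Yk}+U_k)_{k\le p}$. Put $\delta_k=\nu_{Yk}-\nu_{Xk}$.

We observe a random sample of size $m$ from $\Pi_X$, a random sample of size $n$ from $\Pi_Y$, and a vector $Z$ from one of the two populations, all independently. The notation $P_X$ or $P_Y$ indicates the source of $Z$. Write $\mathcal X_k$ and $\mathcal Y_k$ for the $k$th components of the two samples. The median of an even number of values may be any fixed convex combination of the two central ones. Define

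$$
T=\sum_{k=1}^p\bigl(|\operatorname{med}\mathcal Y_k-Z_k|-|\operatorname{med}\mathcal X_k-Z_k|\bigr). \tag{2.1}
$$

The classifier takes the value $\mathcal C(Z)=X$ if $T>0$, and $\mathcal C(Z)=Y$ otherwise. In asymptotic statements, $m$ and $n$ are functions of $p$.

### 2.2 Measures of Signal and Noise

For $\epsilon>0$, we describe the signal by

$$
\pi_p(\epsilon)=p^{-1}\#\{k\le p:|\delta_k|>\epsilon\},\qquad
e(\epsilon)=\inf_{k\ge1}\inf_{|x|\ge\epsilon}E(|U_k+x|-|U_k|).
$$

The variable inside the expectation is bounded by $|x|$, so $e(\epsilon)$ is defined without moment assumptions.

Dependence is described by the pairwise mixing coefficients and their averages,

$$
\alpha(h)=\sup_{|j-k|\ge h}\,\sup_{B_1,B_2}\bigl|P(U_j\in B_1,U_k\in B_2)-P(U_j\in B_1)P(U_k\in B_2)\bigr|,
\qquad
\bar\alpha_p=\frac1p\sum_{h=0}^{p-1}\alpha(h),
$$

where $B_1$ and $B_2$ range over Borel sets.

Finally, let $M_{k\ell}$ be the median of $\ell$ independent copies of $U_k$, and put

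$$
r_\ell=\sup_{k\ge1}E|M_{k\ell}|,\qquad
q(t)=\sup_{k\ge1}\max\{P(U_k\ge t),\,P(U_k\le-t)\}\quad(t>0).
$$

## 3. THEORETICAL PROPERTIES

### 3.1 Introduction

Both consistency theorems are consequences of the following bound.

*Proposition 1.* In the model of Section 2.1, suppose that $e(c)>0$ for every $c>0$ and that $|\delta_k|\le A$ for every $k$. Then, for all $p$, $m$, $n$, and all $\epsilon>0$ with $\pi_p(\epsilon)>0$,

$$
\max\bigl[P_X\{\mathcal C(Z)=Y\},\,P_Y\{\mathcal C(Z)=X\}\bigr]
\le\frac{3A\,\bar\alpha_p^{1/2}+r_m+r_n}{e(\epsilon)\,\pi_p(\epsilon)}.
$$

The three terms in the numerator come from the randomness of $Z$ and of the two training samples, respectively. To make comparison easy, each formula (3.$i$) below corresponds to formula (4.$i$) of HTX.

### 3.2 Consistency When the Signal Is Dense

We assume that

$$
q(t)=O(t^{-\beta})\ \text{ as }t\to\infty,\ \text{ for some }\beta>0, \tag{3.1}
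$$

$$
e(c)>0\ \text{ for every }c>0, \tag{3.2}
$$

$$
q(t)<\tfrac12\ \text{ for every }t>0, \tag{3.3}
$$

$$
\alpha(h)\to0\ \text{ as }h\to\infty, \tag{3.4}
$$

$$
A\equiv\sup_{k\ge1}|\delta_k|<\infty, \tag{3.5}
$$

$$
\liminf_{p\to\infty}\pi_p(\epsilon)>0\ \text{ for some }\epsilon>0. \tag{3.6}
$$

Conditions (3.2)–(3.6) are those of HTX, in our notation. In place of (3.1), HTX require the $U_k$ to be uniformly integrable. That gives $q(t)\le t^{-1}\sup_kE|U_k|$ with a finite supremum, and hence (3.1) with $\beta=1$. The following result therefore contains their Theorem 1. Unlike that theorem, it also applies when the $U_k$ are standard Cauchy.

*Theorem 1.* In the model of Section 2.1, suppose that (3.1)–(3.6) hold and that $m,n\to\infty$, at any rates, as $p\to\infty$. Then

$$
P_X\{\mathcal C(Z)=Y\}+P_Y\{\mathcal C(Z)=X\}\to0. \tag{3.7}
$$

### 3.3 Consistency When the Signal Is Sparser

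Here we retain (3.2) and (3.5), and assume in addition that

$$
r_\ell=O(\ell^{-1/2})\ \text{ as }\ell\to\infty, \tag{3.8}
$$

$$
\sum_{h\ge0}\alpha(h)<\infty, \tag{3.9}
$$

$$
m^{1/2}\pi_p(\epsilon)\to\infty\ \text{ for some }\epsilon>0, \tag{3.10}
$$

$$
\max(m,n)=O(p),\ \text{ and }m/n\text{ is bounded away from }0\text{ and }\infty. \tag{3.11}
$$

Only (3.9) differs from its counterpart in HTX. They assume, for a summable sequence $a(h)$ and whenever $|j-k|\ge h\ge1$, that the absolute difference in the definition of $\alpha(h)$ is at most $a(h)P(U_j\in B_1)P(U_k\in B_2)$. This implies $\alpha(h)\le a(h)$, so the next result contains their Theorem 2.

*Theorem 2.* In the model of Section 2.1, suppose that (3.2), (3.5), and (3.8)–(3.11) hold and that $m,n\to\infty$ as $p\to\infty$. Then (3.7) holds.

### 3.4 Comparison With the Original Arguments

Our comparison is with the printed appendix of HTX; we have not consulted their supplement. Three parts of that appendix become unnecessary.

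First, their (A.1)–(A.3) control the effect of estimating the medians through convergence in probability, uniform integrability, and exceptional events. All three steps are replaced by the single integral (A.5) below. Because that integral raises the tail probability to the power $\ell/2$, any polynomial decay suffices.

Second, the truncated sums $S_\lambda$ that lead to their (A.4) are not needed. The summands are already bounded by $A$, and one variance bound covers both mixing conditions.

Third, their (A.8)–(A.13) bound the sources of error in probability, one at a time, and then choose constants to make the bounds compatible. Adding first moments before applying Markov's inequality leaves no constants to choose.

## APPENDIX: TECHNICAL ARGUMENTS

### A.1 Proof of Proposition 1

Let $Z$ come from $\Pi_X$, and write $Z_k=\nu_{Xk}+U_k$. Replacing the sample medians in (2.1) by the population medians gives

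$$
S=\sum_{k=1}^p g_k,\qquad g_k=|U_k-\delta_k|-|U_k|\in[-A,A].
$$

The variables $\operatorname{med}\mathcal X_k-\nu_{Xk}$ and $\operatorname{med}\mathcal Y_k-\nu_{Yk}$ are distributed as $M_{km}$ and $M_{kn}$. Hence, by the triangle inequality,

$$
E|T-S|\le p(r_m+r_n). \tag{A.1}
$$

Since $e(c)>0$ for all $c>0$, every $Eg_k$ is nonnegative. Moreover, $Eg_k\ge e(\epsilon)$ when $|\delta_k|>\epsilon$. Thus

$$
ES\ge p\,e(\epsilon)\,\pi_p(\epsilon)>0. \tag{A.2}
$$

Writing $g_k=-A+\int_{-A}^AI(g_k>s)\,ds$, with $I$ the indicator function, we obtain

$$
\operatorname{cov}(g_j,g_k)=\int_{-A}^A\!\int_{-A}^A\operatorname{cov}\{I(g_j>s),I(g_k>t)\}\,ds\,dt\le4A^2\alpha(|j-k|).
$$

Summing over $j$ and $k$ gives $\operatorname{var}S\le8A^2p^2\bar\alpha_p$, and so

$$
E|S-ES|\le3Ap\,\bar\alpha_p^{1/2}. \tag{A.3}
$$

By Markov's inequality,

$$
P_X(T\le0)\le P_X(|T-ES|\ge ES)\le\frac{E|T-S|+E|S-ES|}{ES}. \tag{A.4}
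$$

Substituting (A.1)–(A.3) gives the stated bound for $P_X\{\mathcal C(Z)=Y\}$. Interchanging the populations changes $T$ to $-T$ and leaves the bound unchanged. It therefore holds also for $P_Y(T\ge0)$, which is at least $P_Y\{\mathcal C(Z)=X\}$. ∎

### A.2 Proof of Theorem 1

Take $\epsilon$ as in (3.6). For large $p$, the denominator in Proposition 1 is bounded away from 0, and $\bar\alpha_p\to0$ by (3.4). It remains to show that $r_\ell\to0$.

Fix $k$ and $t>0$, and put $u=P(U_k\ge t)$, so that $u\le q(t)<\frac12$. If $M_{k\ell}\ge t$, then at least half of the $\ell$ observations are at least $t$. Since $u\le1-u$,

$$
P(M_{k\ell}\ge t)\le\sum_{i\ge\ell/2}\binom{\ell}{i}u^i(1-u)^{\ell-i}
\le2^\ell\{u(1-u)\}^{\ell/2}
\le\bigl[4q(t)\{1-q(t)\}\bigr]^{\ell/2}.
$$

The same bound holds for $P(M_{k\ell}\le-t)$. Integrating over $t$ yields

$$
r_\ell\le2\int_0^\infty\bigl[4q(t)\{1-q(t)\}\bigr]^{\ell/2}\,dt. \tag{A.5}
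$$

By (3.3), the integrand is at most 1 and decreases to 0 as $\ell\to\infty$, for each $t>0$. By (3.1), it is integrable once $\ell>2/\beta$. Dominated convergence gives $r_\ell\to0$. ∎

### A.3 Proof of Theorem 2

By (3.9) and (3.11), $\bar\alpha_p=O(p^{-1})=O(m^{-1})$. By (3.8) and (3.11), $r_m+r_n=O(m^{-1/2})$. With $\epsilon$ as in (3.10), Proposition 1 shows that both error probabilities are $O[\{m^{1/2}\pi_p(\epsilon)\}^{-1}]$, and this tends to 0. ∎
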